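# Non-Stationary Limit Points of Generalized Pattern Search Algorithms: A Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized pattern search may produce a limit point with non-zero gradient, as Audet showed with a function and a starting point designed together. We ask when this can happen for a function given in advance and a starting point drawn at random. The function is smooth with bounded level sets, the mesh update parameter is an integer, and the search step is unrestricted. We study the runs whose values tend to that of a local, non-global minimizer of order $m$ ($m=2$ for a positive definite Hessian), assumed to be the only stationary point with that value. The runs start above a fixed higher value, on a sufficiently fine mesh.

For almost every starting point, the answer depends only on $m$ and the dimension $n$. If $n<m$, all these runs converge to the minimizer. If $n\ge m$, one of them has a non-stationary limit point; for analytic functions, we determine all possible sets of limit points. If $n>m$, all but $O(\log k)$ of the first $k$ iterates may belong to a subsequence converging to a non-stationary point, and the worst-case rate of convergence of the values is $k^{-m/(n-m)+o(1)}$. For $2\le n<m$, the exceptional starting points form a set of Hausdorff dimension $n-1+n/m$.

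**Keywords:** pattern search algorithms, convergence analysis, limit points, lattice points in thin shells, zero-one laws

## 1. Introduction

Suppose that a smooth function $f:\mathbb R^n\to\mathbb R$ with bounded level sets is to be minimized using only its values. A generalized pattern search (GPS) algorithm moves between the points of a mesh, and refines the mesh when a local poll finds no improvement. Torczon (1997) proves that the iterates satisfy

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0, \tag{1}$$

and Audet and Dennis (2003) identify limit points that must be stationary. These results allow any finite SEARCH step on the mesh.

Audet (2004, Example C) shows that the limit inferior in (1) cannot be replaced by a limit. His example needs no SEARCH step, but it is finely tuned. The function is piecewise polynomial with a whole segment of stationary points, and the iterates land on carefully chosen dyadic points.

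Stronger guarantees are known for restricted algorithms. Torczon (1997) obtains a full limit in (1) when the steps are bounded by a multiple of the mesh size, the mesh size tends to zero, and polling is complete. Dolan et al. (2003) analyze convergence near a non-degenerate minimizer, with bounded steps and an eventually non-increasing mesh size. Kolda et al. (2003) and Dzahini et al. (2024) survey related results, including those based on sufficient decrease.

We keep the algorithm unrestricted and remove the tuning instead. *If $f$ is given and $x_0$ is drawn at random, can some GPS instance produce a non-stationary limit point?* To our knowledge, this question has not been studied.

The answer is simplest for an analytic function with a local, non-global minimizer $\hat x$ at which the Hessian is positive definite. Suppose that no other stationary point has the value $c=f(\hat x)$. Fix $c'>c$, an integer mesh update parameter and a small enough initial mesh size. For almost every $x_0$ with $f(x_0)\ge c'$, the runs with $f(x_k)\to c$ behave as follows.

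- If $n=1$, they all converge to $\hat x$.
- If $n=2$, their sets of limit points are exactly the compact subsets of $\{f=c\}$ that contain $\hat x$. Each run still visits every neighborhood of $\hat x$ with positive upper density.
- If $n\ge3$, the sets of limit points are again exactly these compact sets. Moreover, for every other point $y$ of $\{f=c\}$, some run converges to $y$ once $O(\log k)$ of its first $k$ iterates are deleted. The worst-case decay of $f(x_k)-c$ is $k^{-2/(n-2)+o(1)}$.

The threshold comes from a count. Once the mesh size has reached $h$, the iterates are confined to a shell of thickness about $h^2$ around $\{f=c\}$, and this shell contains about $h^{2-n}$ mesh points on average.

Our tools come from the study of lattice points. The Fourier computation of the variance for a randomly translated lattice goes back to Kendall (1948), and Colzani et al. (2021) treat thin annuli. The statements about measure and dimension are modeled on the theorems of Khintchine and Jarník (see Harman, 1998), and Section 5.2 adapts a product construction of Kaufman (1981).

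Section 2 describes the algorithm and the assumptions. Section 3 gives restrictions that apply to all runs, and Sections 4 and 5 construct runs showing that the thresholds and exponents are sharp. Section 6 discusses the scope of the results.

**Notation.** The torus $\mathbb R^n/\mathbb Z^n$ is denoted by $\mathbb T^n$, and $|u|$ is the Euclidean distance from $u$ to $\mathbb Z^n$. The positive constants $C$ and $\gamma$ may change from line to line, but do not depend on $x_0$, on the run, or on the indices $j$ and $k$. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the run.

## 2. Generalized pattern search

### 2.1. The algorithm and its meshes

We use the formulation in Audet (2004). The parameters are an initial mesh size $\Delta_0>0$, a rational number $\tau>1$, integers $w^-\le-1$ and $w^+\ge0$, and a matrix $D=GZ$. Here $G$ is non-singular, and $Z$ is an integer matrix whose columns positively span $\mathbb R^n$. Let $\Lambda$ be the set of non-negative integer combinations of the columns of $D$.

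Iteration $k$ sets $\Delta_{k+1}=\tau^{w_k}\Delta_k$ for an integer $w_k$, and has one of two outcomes.

- It is *successful* if $x_{k+1}\in x_k+\Delta_k\Lambda$ and $f(x_{k+1})<f(x_k)$. Then $0\le w_k\le w^+$.
- It is *unsuccessful* if $x_{k+1}=x_k$. This requires the POLL step to have verified that $f(x_k)\le f(x_k+\Delta_kd)$ for all $d$ in a positive spanning set $D_k$ of columns of $D$. Then $w^-\le w_k\le-1$.

A *run* is an infinite sequence obeying these rules. Since the SEARCH step may try any finite set of mesh points, every run is produced by some GPS instance. We assume throughout:

**(A1)** The parameter $\tau$ is an integer.

**(A2)** The function $f$ is of class $C^\infty$, and every set $\{f\le\alpha\}$ is bounded.

Some combination of the columns of $Z$ with positive integer coefficients vanishes, so $\Lambda$ is a lattice of full rank. After a linear change of variables, which affects none of our statements, we take $\Lambda=\mathbb Z^n$. For $j\ge0$, put

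$$h_j=\Delta_0\tau^{-j},\qquad L_j=x_0+h_j\mathbb Z^n.$$

By (A1), $L_j\subset L_{j+1}$. Define the *depth* $j(k)$ by $h_{j(k)}=\min_{i\le k}\Delta_i$. Both $x_k$ and $x_{k+1}$ belong to $L_{j(k)}$.

Iteration $i$ is called *deepening* if $j(i+1)>j(i)$. Such an iteration is unsuccessful, raises the depth by at most $|w^-|$, and satisfies $\Delta_i\le\tau^{|w^-|}h_{j(i+1)}$. Let $s(k)$ be the number of successful iterations before iteration $k$. The next lemma collects standard facts (Torczon, 1997; Dolan et al., 2003).

**Lemma 2.1.** *In every run, $j(k)\to\infty$ and*

$$k\le(1+w^+)s(k)+j(k). \tag{2}$$

*At every unsuccessful iteration $i$,*

$$\|\nabla f(x_i)\|\le C\Delta_i\sup_{\|x-x_i\|\le C\Delta_i}\|\nabla^2f(x)\|. \tag{3}$$

*In particular, $\nabla f(x_i)\to0$ along the deepening iterations.*

**Proof:** If the depth were bounded, the iterates would lie in a bounded subset of one $L_j$. There would be finitely many successes, so $\Delta_k\to0$, a contradiction. Inequality (2) follows from

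$$-j(k)\le\sum_{i<k}w_i\le w^+s(k)-(k-s(k)).$$

There are finitely many possible sets $D_i$, so some $d\in D_i$ satisfies $\nabla f(x_i)^Td\le-\gamma\|\nabla f(x_i)\|$. Taylor's formula and $f(x_i+\Delta_id)\ge f(x_i)$ give (3). □

### 2.2. Summary of the results

A stationary point $\hat x$ has *order* $m\ge2$ if

$$f(\hat x+z)=f(\hat x)+P(z)+O(\|z\|^{m+1}),$$

where $P$ is a homogeneous polynomial of degree $m$ whose gradient vanishes only at the origin. Order two means that the Hessian is non-singular. Our last standing assumption is:

**(A3)** The point $\hat x$ is stationary of order $m$, and no other stationary point has the value $c=f(\hat x)$.

A *$c$-run* is a run with $f(x_k)\to c$. By Lemma 2.1, the values of any run tend to the value of a stationary point. So if all stationary points have finite order and distinct values, every run is a $c$-run for one of countably many $c$.

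By Taylor's formula, there are $a,b>0$ and a closed ball $B$ centered at $\hat x$ on which, with $r=\|x-\hat x\|$,

$$\|\nabla f(x)\|\ge ar^{m-1},\qquad \|\nabla^2f(x)\|\le br^{m-2},\qquad |f(x)-c|\le br^m. \tag{4}$$

If $\hat x$ is a local minimizer, then $P\ge0$. Every zero of $P$ is then a stationary point of $P$, so $P>0$ away from the origin. In that case we may also assume that

$$f(x)-c\ge ar^m\quad\text{on }B. \tag{5}$$

The constructions of Sections 4 and 5 use a fixed number $c'>c$ and one more assumption.

**(A4)** The point $\hat x$ is a local but not a global minimizer, and $\Delta_0\le\bar\Delta$. The number $\bar\Delta>0$ depends only on $f$, $\hat x$, $D$ and $c'$, and is chosen in Section 4.2.

*Table 1.* Behavior of $c$-runs under (A1)–(A4), for almost every $x_0$ with $f(x_0)\ge c'$.

| | $n<m$ | $n=m$ | $n>m$ |
|---|---|---|---|
| A non-stationary limit point is possible | no | yes | yes |
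| Visits near $\hat x$ can have density zero | no | no | yes |
| Worst-case decay of $f(x_k)-c$ | faster than any power of $k$ | faster than any power of $k$ | $k^{-m/(n-m)+o(1)}$ |

For example, take $f(t,v)=3t^4-4t^3-12t^2+\|v\|^2$ on $\mathbb R\times\mathbb R^{n-1}$. Its stationary points have $v=0$ and $t=-1,0,2$, with values $-5,0,-32$. The table applies with $\hat x=(-1,0)$ and $m=2$.

## 3. Restrictions on every run

This section uses only (A1)–(A3), so $\hat x$ need not be a minimizer.

### 3.1. The iterates lie in a thin shell

**Lemma 3.1.** *Every $c$-run converges to $\hat x$ along its deepening iterations. There is a constant $A$, independent of $x_0$ and of the run, such that*

$$0\le f(x_k)-c\le Ah_{j(k)}^m\quad\text{for all large }k.$$

**Proof:** Along the deepening iterations, $\nabla f(x_i)\to0$ and $f(x_i)\to c$, so $x_i\to\hat x$ by (A3). For a large deepening index $i$, put $r=\|x_i-\hat x\|$. By (3) and (4),

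$$ar^{m-1}\le C\Delta_i(r+C\Delta_i)^{m-2}.$$

Considering separately $r\le\Delta_i$ and $r>\Delta_i$, we obtain $r\le C\Delta_i$. Hence $f(x_i)-c\le Ah_{j(i+1)}^m$ for a constant $A$. Apply this to the last deepening iteration $i<k$, for which $j(i+1)=j(k)$ and $f(x_k)\le f(x_i)$. □

Write $S(t)=\{x:|f(x)-c|\le t\}$ and $S_j=S(Ah_j^m)$. In a $c$-run,

$$x_k,\ x_{k+1}\in L_{j(k)}\cap S_{j(k)}\quad\text{for all large }k. \tag{6}$$

**Lemma 3.2.** *Let $W$ be an open ball centered at $\hat x$. For small $t>0$, the set $S(t)\setminus W$ has volume at most $Ct$ and can be covered by $Ct^{1-n}$ balls of radius $t$, where $C$ depends on $W$. Moreover,*

$$\operatorname{vol}S(t)\le\begin{cases}Ct&\text{if }n>m,\\ Ct^{n/m}\log(1/t)&\text{if }n\le m.\end{cases}$$

**Proof:** If a smooth function $g$ has no stationary point in a compact set $Q$, then $\operatorname{vol}\{x\in Q:|g(x)|\le t\}\le Ct$. Indeed, cover $Q$ by finitely many cubes on each of which one partial derivative stays away from zero, and integrate in that variable. One constant serves for all functions sufficiently $C^1$-close to $g$ on these cubes.

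By (A3), the compact set $S(t_0)\setminus W$ contains no stationary point when $t_0$ is small. This gives the first volume bound. Next, take a maximal $t$-separated subset of $S(t)\setminus W$. The open balls of radius $t/2$ around its points are disjoint and lie in $S(Ct)\setminus W'$, where $W'$ has half the radius of $W$. There are therefore at most $Ct^{1-n}$ such points, which gives the covering.

Finally, $r^{-m}(f(\hat x+rz)-c)\to P(z)$ in $C^1$ on compact sets as $r\to0$. The first paragraph, with $Q=\{1\le\|z\|\le2\}$, shows that for small $r$,

$$\operatorname{vol}\bigl(S(t)\cap\{r\le\|x-\hat x\|\le2r\}\bigr)\le Ctr^{n-m}.$$

Sum over $r=2^it^{1/m}$, $i\ge0$, up to a fixed small radius. Then add $Ct^{n/m}$ for the inner ball and $Ct$ for the exterior. □

### 3.2. Consequences for almost every starting point

The sets $L_j$ depend only on $x_0$ modulo $\Delta_0\mathbb Z^n$. Means and probabilities will refer to $x_0$ uniformly distributed in the cube $Q_0=[0,\Delta_0]^n$. For a measurable set $E$,

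$$\text{the mean of }\#(L_j\cap E)\text{ is }h_j^{-n}\operatorname{vol}E. \tag{7}$$

**Theorem 3.3.** *Assume (A1)–(A3). For almost every $x_0$, every $c$-run from $x_0$ has the following properties.*

*(a) If $n<m$, then $x_k\to\hat x$. The starting points for which this fails form a set of Hausdorff dimension at most $n-1+n/m$.*

*(b) If $n=m$, then $\{k:x_k\in W\}$ has positive upper density for each neighborhood $W$ of $\hat x$.*

*(c) If $n>m$, then $f(x_k)-c\le k^{-m/(n-m)+o(1)}$. If $n\le m$, then $f(x_k)-c=O(k^{-p})$ for every $p>0$.*

**Proof:** It suffices to consider the countably many balls $W$ with center $\hat x$ and rational radius.

(a) If a $c$-run does not converge to $\hat x$, then by (6) there is a $W$ such that $L_j$ meets $S_j\setminus W$ for infinitely many $j$. By Lemma 3.2, the points $x_0\in Q_0$ for which this happens at a given large $j$ are covered by $Ch_j^{-n}h_j^{m(1-n)}$ balls of radius $Ah_j^m$. The series

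$$\sum_jh_j^{-n+m(1-n)+m\sigma}$$

converges for $\sigma>n-1+n/m$. This proves the dimension bound. Since the bound is less than $n$, the exceptional set is null.

(b) Put $F(J)=\sum_{j<J}\#\bigl(L_j\cap(S_j\setminus W)\bigr)$. Its mean is at most $CJ$ by (7) and Lemma 3.2. By Fatou's lemma, for almost every $x_0$ we have $F(J)=O(J)$ along a sequence $J\to\infty$.

For such a $J$, let $k$ be the first index with $j(k)\ge J$, and let $\nu=\#\{i\le k:x_i\in W\}$. At least $J/|w^-|$ deepening iterations precede $k$, so $J=O(\nu)$ by Lemma 3.1. Successful iterations produce distinct points, so (6) gives $s(k)\le\nu+F(J)+O(1)$. Since $j(k)\le J+|w^-|$, inequality (2) yields $k=O(\nu)$.

(c) For large $j$, the mean of $\#(L_j\cap S_j)$ is at most $C\tau^{(n-m)j}$ if $n>m$, and at most $Cj$ otherwise. By Markov's inequality and the Borel–Cantelli lemma, almost surely the count is eventually at most $j^2$ times this bound. Hence (2) and (6) give

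$$k=O\bigl(j(k)^2\tau^{(n-m)j(k)}\bigr)\ \text{ if }n>m,\qquad k=O\bigl(j(k)^4\bigr)\ \text{ if }n\le m. \tag{8}$$

Both conclusions follow from Lemma 3.1. □

The exceptional set does not depend on the run. The theorem therefore applies even to a SEARCH strategy chosen with full knowledge of $f$ and $x_0$.

## 4. Prescribed limit points

From now on we assume (A1)–(A4). Our runs refine the mesh near $\hat x$, and between refinements they visit the vicinity of

$$\Sigma=\{f=c\}\setminus\{\hat x\}.$$

By (A3) and (5), $\Sigma$ is a compact smooth hypersurface (a finite set if $n=1$) on which $\nabla f\ne0$.

### 4.1. Mesh points near a curved level surface

Call a point $y$ *curved* if $\nabla f(y)\ne0$ and the quadratic form $\nabla^2f(y)$ is non-degenerate on $\nabla f(y)^\perp$. The second condition says that the level surface through $y$ has non-zero Gaussian curvature there, and it is vacuous if $n=1$. Let $\Gamma$ be the closure of the set of curved points of $\Sigma$.

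**Lemma 4.1.** *The set $\Gamma$ is non-empty. If $f$ is analytic, then $\Gamma=\Sigma$.*

**Proof:** On a segment from $\hat x$ to a point of lower value, $f$ first exceeds $c$ and later falls below it. So $\Sigma\ne\emptyset$, which settles the case $n=1$.

Let $n\ge2$. In any connected component of $\Sigma$, a point farthest from the origin is curved, because the component touches an enclosing sphere there. If $f$ is analytic, the Gaussian curvature is thus an analytic function that is not identically zero on any component. Its zeros are nowhere dense in $\Sigma$. □

At a curved point, the map $x\mapsto(f(x),\nabla f(x)/\|\nabla f(x)\|)$ into $\mathbb R\times\mathbb S^{n-1}$ has an invertible differential. An open ball $U$ centered at a point of $\Sigma$ is *admissible* if all points of its closure are curved and this map is injective on $U$. All small balls centered at a curved point of $\Sigma$ are admissible. Fix a countable family $\mathcal U$ of admissible balls such that each neighborhood of each point of $\Gamma$ contains a member of $\mathcal U$.

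Given $U\in\mathcal U$, choose smooth functions $\varphi$ and $\eta$ with values in $[0,1]$. The first has compact support in $U$ and is positive at its center. The second is non-zero and has compact support in the open interval from $1$ to $2$. For $h,t>0$ and $u\in\mathbb T^n$, define

$$g_t(x)=\varphi(x)\,\eta\Bigl(\frac{f(x)-c}{t}\Bigr),\qquad N_{h,t}(u)=\sum_{p\in\mathbb Z^n}g_t\bigl(\hat x+h(u+p)\bigr).$$

Thus $N_{h,t}(u)$ counts, with weights at most one, the points of $\hat x+h(u+\mathbb Z^n)$ that lie in $U$ and satisfy $t<f-c<2t$.

**Lemma 4.2.** *Put $V=th^{-n}$. For all small $t$ and all $h>0$, the Fourier coefficients of $N=N_{h,t}$ satisfy $\gamma V\le\widehat N(0)\le CV$ and*

$$|\widehat N(q)|\le CV\Bigl(\frac h{\|q\|}\Bigr)^{(n-1)/2}\min\Bigl\{1,\frac h{t\|q\|}\Bigr\}\qquad(q\in\mathbb Z^n\setminus\{0\}). \tag{9}$$

*The variance of $N$ on $\mathbb T^n$ is at most $CV$. The constants depend on $U$, but not on $h$ or $t$.*

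**Proof:** We use the stationary phase estimate for surfaces (Stein, 1993, Chapter VIII, Theorem 1). If $\psi$ is smooth and compactly supported on a smooth hypersurface with non-vanishing Gaussian curvature, then

$$\Bigl|\int e^{-2\pi i\xi^Tx}\psi(x)\,dS(x)\Bigr|\le C\|\xi\|^{-(n-1)/2}.$$

Its proof gives a uniform constant when the surface and $\psi$ vary smoothly with a parameter in a compact interval. For $n=1$ the estimate is trivial.

By the coarea formula,

$$\widehat g_t(\xi)=\int\eta(v/t)\int_{\{f=c+v\}}e^{-2\pi i\xi^Tx}\frac{\varphi(x)}{\|\nabla f(x)\|}\,dS(x)\,dv.$$

For $\xi=0$, the inner integral is continuous in $v$ and positive at $v=0$, so $\gamma t\le\widehat g_t(0)\le Ct$. For $\xi\ne0$, we obtain $|\widehat g_t(\xi)|\le Ct\|\xi\|^{-(n-1)/2}$. The same argument applies to both terms of

$$\partial_ig_t=(\partial_i\varphi)\,\eta\Bigl(\frac{f-c}t\Bigr)+\frac1t\,\varphi\,(\partial_if)\,\eta'\Bigl(\frac{f-c}t\Bigr),$$

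and gives $\|\xi\|\,|\widehat g_t(\xi)|\le C\|\xi\|^{-(n-1)/2}$. Since $|\widehat N(q)|=h^{-n}|\widehat g_t(q/h)|$, the bounds on the coefficients follow.

At most $Cr^{n-1}$ integer vectors have $\|q\|_\infty=r$. By Parseval's identity, the variance is therefore at most

$$CV^2h^{n-1}\int_0^\infty\min\Bigl\{1,\frac h{tr}\Bigr\}^2dr=2CV^2\,\frac{h^n}t=2CV.\qquad\square$$

### 4.2. A family of runs

Let $u_j\in\mathbb T^n$ be the class of $(x_0-\hat x)/h_j$. Then $L_j=\hat x+h_j(u_j+\mathbb Z^n)$ and $u_{j+1}=\tau u_j$. Each $u_j$ is uniformly distributed.

Let $\mu_j$ be the minimum of $f-c$ on $L_j\cap B$, and let $z_j$ attain it. The sequence $\mu_j$ is non-increasing, and we take $z_j=z_{j-1}$ whenever $\mu_j=\mu_{j-1}$. If $\Delta_0$ is small, then $B$ contains the points of $L_j$ nearest to $\hat x$. By (4) and (5),

$$a(h_j|u_j|)^m\le\mu_j\le b(h_j|u_j|)^m,\qquad\|z_j-\hat x\|\le(b/a)^{1/m}\sqrt n\,h_j. \tag{10}$$

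We choose $\bar\Delta$ so small that, for every $\Delta_0\le\bar\Delta$ and every $x_0$, these bounds hold, $c+\mu_0<c'$, and $z_j+h_jd\in B$ for all $j$ and all columns $d$ of $D$. A poll around $z_j$ with mesh size $h_j$ then finds no improvement.

**Lemma 4.3.** *Suppose that $f(x_0)\ge c'$. For each $j\ge1$, let $Y_j\subset L_j$ be a finite, possibly empty set on which $f$ is injective and $\mu_j<f-c<\mu_{j-1}$. Then some $c$-run visits exactly $x_0$, the points $z_j$ and the points of the sets $Y_j$. Each point of $Y_j$ occurs once as an iterate, and at most two other iterations have depth $j$.*

**Proof:** Take $w_k=0$ after a success and $w_k=-1$ after a failure. At depth $0$, the SEARCH step proposes $z_0$. The next iteration has an empty SEARCH and an unsuccessful poll.

Depth $j\ge1$ begins at $z_{j-1}$, with mesh $L_j$. If $\mu_j<\mu_{j-1}$, successive SEARCH steps propose the points of $Y_j$ in decreasing order of $f$, and then $z_j$. All these iterations are successful. If $\mu_j=\mu_{j-1}$, then $Y_j$ is empty and the run is already at $z_j$. In both cases, an empty SEARCH and an unsuccessful poll at $z_j$ lead to depth $j+1$. Finally, $\mu_j\to0$ by (10). □

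To use this lemma, we need mesh points whose values fall between consecutive $\mu_j$. For $U\in\mathcal U$, let $H_j(U)$ be the set of $x_0$ such that

$$\mu_{j+1}<f(x)-c<\mu_j\quad\text{for some }x\in L_j\cap U.$$

Such a point may be placed in $Y_{j+1}$. Both the interval and the available points depend on $u_j$, so they must be controlled together.

Let $e_1$ be the first coordinate vector. Put $t_j=\frac a2\bigl(\frac{h_j}{2\tau}\bigr)^m$, and choose $0<\varepsilon<\frac1{2\tau}$ with $b\varepsilon^m\le\frac a2(2\tau)^{-m}$. If $|u_j-e_1/\tau|<\varepsilon$, then $|u_j|\ge\frac1{2\tau}$ and $|u_{j+1}|\le\tau\varepsilon$. In that case (10) gives $\mu_j\ge2t_j$ and $\mu_{j+1}\le t_j$.

Fix a smooth function $\beta:\mathbb T^n\to[0,1]$ that equals one near $e_1/\tau$ and has support in $\{u:|u-e_1/\tau|<\varepsilon\}$. Write $N_j=N_{h_j,t_j}$ and $V_j=t_jh_j^{-n}$. We have shown that

$$u_j\in\operatorname{supp}(\beta N_j)\quad\Longrightarrow\quad x_0\in H_j(U). \tag{11}$$

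**Lemma 4.4.** *If $n\ge2$, then $\int_{\mathbb T^n}\beta N_j\ge\gamma V_j$ for all large $j$. If $n=1$, then for almost every $\Delta_0$ this holds for infinitely many $j$.*

**Proof:** The Fourier coefficients of $\beta$ are summable, so Lemma 4.2 gives

$$\int\beta N_j=\sum_q\widehat N_j(q)\widehat\beta(-q)\ge V_j\bigl(\gamma-Ch_j^{(n-1)/2}\bigr).$$

This proves the claim for $n\ge2$.

Let $n=1$, and let $y$ be the center of $U$. The support of $N_j$ lies within $Ch_j^{m-1}$ of the class of $\tau^j(y-\hat x)/\Delta_0$. For almost every $\Delta_0$, this sequence is equidistributed in $\mathbb T^1$, by Borel's theorem on normal numbers. Then $\beta=1$ on the support of $N_j$ for infinitely many $j$. □

### 4.3. The sets of limit points when $n\ge m$

**Theorem 4.5.** *Assume (A1)–(A4) and $n\ge m$. For almost every $x_0$ with $f(x_0)\ge c'$, the following holds. For every compact set $K\subset\Gamma$, some $c$-run from $x_0$ has $\{\hat x\}\cup K$ as its set of limit points. In particular, some $c$-run has a non-stationary limit point.*

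*If $f$ is analytic, the sets of limit points of the $c$-runs from such an $x_0$ are exactly the compact subsets of $\{f=c\}$ that contain $\hat x$.*

**Proof:** Fix $U\in\mathcal U$. Since $n\ge m$, the numbers $V_j$ are bounded away from zero. Lemma 4.2 gives $\int N_j^2\le CV_j^2+CV_j\le CV_j^2$. By Lemma 4.4 and the Cauchy–Schwarz inequality,

$$\operatorname{vol}\{u\in\mathbb T^n:\beta(u)N_j(u)>0\}\ge\frac{\bigl(\int\beta N_j\bigr)^2}{\int N_j^2}\ge\gamma$$

for all large $j$.

Let $E_j=\{x_0:\beta(u_j)N_j(u_j)>0\}$, and let $E$ be the set of points that lie in infinitely many $E_j$. Consider a cube $Q$ of the grid $h_i\mathbb Z^n$, for any $i$. The set $E_j$ is $h_j\mathbb Z^n$-periodic, so $\operatorname{vol}(E_j\cap Q)\ge\gamma\operatorname{vol}Q$ for all large $j$. Hence $\operatorname{vol}(E\cap Q)\ge\gamma\operatorname{vol}Q$, with $\gamma$ independent of $Q$. The complement of $E$ has no Lebesgue density point, and so it is null.

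By (11), almost every $x_0$ therefore belongs to $H_j(U)$ for infinitely many $j$, simultaneously for all $U\in\mathcal U$. Fix such an $x_0$ with $f(x_0)\ge c'$.

If $K$ is empty, apply Lemma 4.3 with all $Y_j$ empty. Otherwise, take a sequence $y_i\in K$ whose set of limit points is $K$. Choose $U_i\in\mathcal U$ inside the ball of radius $1/i$ around $y_i$, and indices $j_1<j_2<\cdots$ with $x_0\in H_{j_i}(U_i)$. Let $Y_{j_i+1}$ consist of one point supplied by the definition of $H_{j_i}(U_i)$, and let the other $Y_j$ be empty. Since $z_j\to\hat x$, the run of Lemma 4.3 has the required limit points.

Conversely, the limit points of any $c$-run form a compact subset of $\{f=c\}$, which contains $\hat x$ by Lemma 3.1. Lemma 4.1 completes the proof. □

For a function that is merely smooth, $\Gamma$ cannot always be replaced by $\Sigma$. Suppose that $\Sigma$ coincides near $y$ with a hyperplane $q^Tx=\alpha$, where $q\in\mathbb Z^n\setminus\{0\}$. If $y$ is a limit point, then by (6) the set $q^Tx_0+h_j\mathbb Z$ comes within $Ch_j^m$ of $\alpha$ for infinitely many $j$. The probability at step $j$ is at most $Ch_j^{m-1}$, which is summable. So for almost every $x_0$, no run has $y$ as a limit point.

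## 5. Above and below the threshold

### 5.1. Almost all iterates near a non-stationary point when $n>m$

Above the threshold, the shell contains so many mesh points that a run can spend nearly all of its time there.

**Theorem 5.1.** *Assume (A1)–(A4) and $n>m$. For almost every $x_0$ with $f(x_0)\ge c'$ and for every $y\in\Gamma$, there are a $c$-run and a set of indices $I$ such that*

$$\#\{i\in I:i\le k\}=O(\log k),\qquad\lim_{k\to\infty,\ k\notin I}x_k=y,\qquad f(x_k)-c=k^{-m/(n-m)+o(1)}.$$

**Proof:** Put $\theta_j=\frac a3(h_j/j)^m$ for $j\ge1$. Almost every $x_0$ satisfies the conclusion of Theorem 3.3 and has the following three properties.

(i) *For all large $j$, $\mu_j>2\theta_j$.* The probability that $|u_j|<1/j$ is at most $Cj^{-n}$, which is summable. Now use (10).

(ii) *For each $U\in\mathcal U$ and all large $j$, the set*

$$R_j(U)=\{x\in L_j\cap U:\theta_j<f(x)-c<2\theta_j\}$$

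*has at least $\tau^{(n-m)j}j^{-m-1}$ points.* Its size is at least $N_{h_j,\theta_j}(u_j)$, whose mean is of order $\tau^{(n-m)j}j^{-m}$. By Lemma 4.2 and Chebyshev's inequality, the probability of falling below half the mean is at most $Cj^m\tau^{-(n-m)j}$, which is summable.

(iii) *The function $f$ is injective on $L_j\cap U$ for all $j$ and all $U\in\mathcal U$.* Let $v\ne0$. If $x,x+v\in U$ and $f(x+v)=f(x)$, then $\nabla f(x+v)\ne\nabla f(x)$ by admissibility. These points $x$ thus form a hypersurface. It suffices that $x_0$ avoid countably many translates of countably many such hypersurfaces.

Fix such an $x_0$ and a point $y\in\Gamma$. Choose balls $U_j\in\mathcal U$ shrinking to $y$ so slowly that the bound in (ii) holds for $R_j(U_j)$ for all large $j$. Let $R_j$ be this set with the points removed at which $f-c$ equals some $\mu_i$. For large $j$, (10) shows that $\mu_i>\theta_j$ forces $i\le2j$. By (iii), at most $2j+1$ points are removed. So there is a $j_0$ such that

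$$\mu_j>2\theta_j\quad\text{and}\quad\#R_j\ge\tau^{(n-m)j}j^{-m-2}\qquad(j\ge j_0).$$

Let $R=\bigcup_{j\ge j_0}R_j$. Since $2\theta_{j+1}\le\theta_j$, the function $f$ is injective on $R$. Define

$$Y_i=\{x\in R:\mu_i<f(x)-c<\mu_{i-1}\}.$$

A point of $R_j$ satisfies $0<f-c<\mu_j$. It therefore lies in exactly one $Y_i$, and $i>j$. Hence each $Y_i$ is a finite subset of $L_i$, and Lemma 4.3 gives a run that visits all of $R$. Put $I=\{k:x_k\notin R\}$. The iterates with $k\notin I$ are distinct points of $R$, so they converge to $y$.

All values in this run exceed $c$, by (i). For large $k$, let $j$ be the largest index with $f(x_k)-c\le\theta_j$. This index tends to infinity with $k$. The points of $R_j$ have larger values than $x_k$, so they were visited earlier. Thus

$$k\ge\tau^{(n-m)j}j^{-m-2},\qquad f(x_k)-c>\theta_{j+1}=\tau^{-mj(1+o(1))}.$$

It follows that $f(x_k)-c\ge k^{-m/(n-m)-o(1)}$. Theorem 3.3(c) gives the reverse inequality.

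Comparing this lower bound with Lemma 3.1 gives $j(k)=O(\log k)$. Each depth contributes at most two indices to $I$. □

The logarithm cannot be improved. For almost every $x_0$, (8) shows that the depth of any $c$-run grows at least like a multiple of $\log k$. So does the number of deepening iterations, along which the run converges to $\hat x$.

### 5.2. The exceptional starting points when $n<m$

Below the threshold, non-stationary limit points still occur from a null set of starting points. We show that the bound on this set in Theorem 3.3(a) is attained.

**Theorem 5.2.** *Assume (A1)–(A4) and $n<m$. If $n=1$, exclude a null set of values of $\Delta_0$. Then the starting points from which some $c$-run has a non-stationary limit point form a set of Hausdorff dimension $n-1+n/m$.*

**Proof:** Only the lower bound remains. Fix $U\in\mathcal U$ and a number $\sigma$ with $n-1<\sigma<n-1+n/m$. For a function or measure $\psi$ on $\mathbb T^n$, put

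$$\|\psi\|_*^2=\sum_{q\in\mathbb Z^n}(1+\|q\|)^{\sigma-n}|\widehat\psi(q)|^2.$$

This is a Sobolev norm, so multiplication by a fixed smooth function is bounded for it. We use Frostman's energy criterion in its Fourier form: a compact set that supports a non-zero positive measure of finite norm has Hausdorff dimension at least $\sigma$ (Mattila, 2015, Chapters 2 and 3).

Let $j$ range over the indices supplied by Lemma 4.4, and put $\rho_j=\beta N_j/\int\beta N_j$. Since $0<\sigma-n+1<1$, inequality (9) gives

$$\|\rho_j\|_*^2\le C\,\frac{\|N_j\|_*^2}{V_j^2}\le C+Ch_j^{n-1}\int_0^\infty r^{\sigma-n}\min\Bigl\{1,\frac{h_j}{t_jr}\Bigr\}^2dr\le C+Ch_j^\sigma t_j^{\,n-1-\sigma}.$$

Let $\tilde\rho_j(u)=\rho_j(\tau^ju)$. This function has mean one, and its frequencies are those of $\rho_j$ multiplied by $\tau^j$. Therefore

$$\|\tilde\rho_j-1\|_*^2\le Ch_j^{n-\sigma}\|\rho_j\|_*^2\le Ch_j^{n-\sigma}+Ch_j^{\,n-m(\sigma-n+1)},$$

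which tends to zero by the choice of $\sigma$.

Start with $\psi_0=1$. We can choose $j_1<j_2<\cdots$ successively so that the smooth non-negative functions $\psi_i=\psi_{i-1}\tilde\rho_{j_i}$ satisfy $\|\psi_i-\psi_{i-1}\|_*\le2^{-i-1}$. Their integrals lie between $1/2$ and $3/2$, and they form a Cauchy sequence for this norm. They therefore converge weakly to a non-zero positive measure of finite norm. Its support $X$ has dimension at least $\sigma$, and lies in the support of every $\tilde\rho_{j_i}$.

If $u_0\in X$, then $x_0\in H_{j_i}(U)$ for every $i$, by (11). If also $f(x_0)\ge c'$, Lemma 4.3 gives a $c$-run that visits $U$ infinitely often. This run has a limit point in the closure of $U$, where the gradient is non-zero. By (A2), the set $\{f\ge c'\}$ contains a cube of side $\Delta_0$, so these starting points form a set of dimension at least $\sigma$. Let $\sigma$ increase to $n-1+n/m$. □

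For a non-degenerate, non-global minimizer on the line and almost every small $\Delta_0$, the exceptional set thus has dimension $1/2$.

## 6. Discussion

Audet's example shows that (1) cannot be strengthened to a limit over the class of continuously differentiable functions. Theorem 4.5 shows this for each individual function satisfying our assumptions with $n\ge m$, and from almost every starting point above the level $c'$. For non-degenerate minimizers, a random starting point rules out non-stationary limit points only on the line. From dimension three on, it does not even ensure that the gradient is small at a positive fraction of the iterations.

The runs constructed here never coarsen the mesh, try at most one SEARCH point per iteration, and work with any admissible poll sets. They rely on SEARCH steps that are long compared with the mesh size, and on detailed knowledge of $f$. They describe what the GPS rules permit, and we do not claim that a practical SEARCH strategy behaves in this way. Their non-stationary limit points share a feature that Audet (2004) notes in his example: a local exploration there would find descent.

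The integrality of $\tau$ is used throughout, since it confines all runs from $x_0$ to one nested sequence of lattices. For a value such as $\tau=3/2$, the position of the mesh depends on the earlier iterates, and the SEARCH step may be able to steer it. We leave open whether this can lower the threshold.
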